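# A short convergence proof for decentralized constrained nonlinear estimation over noisy communication links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Guo proved that a projected consensus+innovation estimator on a fixed, possibly unbalanced digraph converges in mean square and almost surely. They assume Lipschitz and monotonicity conditions on the measurements, a combined persistence of excitation (**CPE**) condition, diminishing gains and martingale difference noises with bounded second moments. We give a short, self-contained proof of this theorem. One algebraic inequality for the running maximum of the error yields both kinds of convergence at once, with no martingale convergence theorem, stopping time or quoted lemma on recursive sequences. We also show by a counterexample that their theorem for time-varying graphs is false as stated. We prove that it holds, for noises with bounded second moments, if either the auxiliary matrix is positive semi-definite or the excitation sums over all time intervals have a common lower bound.

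*Keywords:* Decentralized nonlinear estimation; Convergence analysis; Running maximum; Unbalanced graph; Communication noise

## 1. Introduction

In decentralized estimation, agents that cannot identify a parameter on their own recover it by exchanging estimates with their neighbours. Kar et al. [6] analyzed consensus+innovation schemes with nonlinear measurements and imperfect links. Sahu et al. [12] added a projection onto a convex constraint set. Meng and Li [7] treated unbalanced networks by a two-variable scheme. For linear measurements, Wang et al. [15] used an excitation condition that couples the Laplacian with the observation matrices. Wang and Guo [14] extended this coupling to nonlinear measurements through an auxiliary matrix. Their main result, [14, Theorem 3.1], gives mean square and almost sure convergence on a fixed digraph that need not be balanced.

The proof in [14] expands the squared error into eight terms and estimates them in turn. It then quotes a lemma of Polyak [10] for mean square convergence and the Robbins–Siegmund theorem [11] for almost sure convergence. The expansion can be shortened by the usual one-step estimate for projected stochastic approximation, as in Nemirovski et al. [8]. However, the passage to almost sure convergence then still uses martingale theory, along lines that go back to Gladyshev [5]. The most economical version known to us is that of Neri et al. [9], who construct a compensated supermartingale and combine a lower limit estimate with Ville's inequality.

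We keep the one-step estimate and the lower limit estimate, and replace the martingale theory by a calculation. If $V$ is the squared error and $S$ is its running maximum, we use the Lyapunov function

$$S+\frac{V^2}{S}.$$

Its increment is at most a centred term plus six times the squared noise increment. Functions of a running maximum are familiar from Burkholder's method [4] and from the pathwise martingale inequalities of Acciaio et al. [2] and Beiglböck and Siorpaes [3], and the idea of using one comes from those works. We have not seen this function used for stochastic approximation. In relation to [9,14], the contributions are as follows.

- We prove [14, Theorem 3.1] without quoting any convergence result. The martingale property is used only to see that a cross term has mean zero. The noise hypothesis of [14] has two readings, and we settle both (Remark 1 and Theorem 3.1).
- For noises with bounded second moments, one estimate shows that the expected supremum of all future squared errors tends to zero. This contains both conclusions of that theorem.
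- We disprove the time-varying statement [14, Theorem 4.1]. We then prove it under either of two additional conditions, one of which holds in the examples of [14].

Section 2 recalls the model. Sections 3 and 4 state the results for fixed and time-varying graphs. Section 5 proves the convergence theorems, Section 6 gives the counterexample, and Section 7 concludes.

## 2. Problem formulation

Agents $i=1,\dots,N$ seek a parameter $\theta\in\Theta\subset\mathbb R^n$. At time $k\ge0$, agent $i$ measures

$$z_i(k)=f_i(\theta)+v_i(k)$$

and receives $x_j(k)+w_{ji}(k)$ from each neighbour $j$. The graph $\mathcal G(k)$ has deterministic weights $a_{ij}(k)\ge0$ with $a_{ii}(k)=0$. Its Laplacian $\mathcal L(k)$ is given by $(\mathcal L(k)y)_i=\sum_j a_{ij}(k)(y_i-y_j)$, and $\widehat{\mathcal L}(k)=(\mathcal L(k)+\mathcal L^T(k))/2$. We suppose throughout that $\sup_k\|\mathcal L(k)\|<\infty$, where $\|\cdot\|$ is the 2-norm.

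Write $H_{i,x}$ for the Jacobian of $f_i$ at $x$ and $\mathcal P_\Theta$ for the projection onto $\Theta$. The algorithm of [14] is

$$x_i(k+1)=\mathcal P_\Theta\Big[x_i(k)+c(k)\sum_j a_{ij}(k)\big(x_j(k)+w_{ji}(k)-x_i(k)\big)+c(k)H^T_{i,x_i(k)}\big(z_i(k)-f_i(x_i(k))\big)\Big].\tag{1}$$

Let $e_i(k)=x_i(k)-\theta$. Omitting the agent indices denotes stacking, as in $e(k)$, $v(k)$ and $w(k)$. Let $\{\mathcal F(k),k\ge-1\}$ be a filtration. The initial estimates lie in $\Theta$ and are square integrable and $\mathcal F(-1)$-measurable; for instance, they may be deterministic.

**Assumption 1.** $\Theta$ is closed and convex, and $\theta$ is an interior point.

**Assumption 2.** Each $f_i$ is Lipschitz on $\Theta$ and continuously differentiable in its interior. The map $x\mapsto H_{i,x}$ is defined, measurable and bounded on $\Theta$.

**Assumption 3.** $v(k)$ and $w(k)$ are $\mathcal F(k)$-measurable and have conditional mean zero given $\mathcal F(k-1)$.

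**Assumption 4.** $\sup_k\mathbb E[\|v(k)\|^2+\|w(k)\|^2]<\infty$.

**Assumption 4′.** $\sup_k\mathbb E[\|v(k)\|^2+\|w(k)\|^2\mid\mathcal F(k-1)]<\infty$ a.s.

**Assumption 5.** The gains are deterministic, with $c(k)>0$, $\sum_k c(k)=\infty$ and $\sum_k c^2(k)<\infty$.

**Remark 1.** The noise hypothesis of [14] is worded as Assumption 4′, while its proof uses Assumption 4, in the constant $c_4$ of its formula (15). If the bound in Assumption 4′ is understood to be a constant, then Assumption 4 follows. We treat both assumptions. The independence of $v(k)$ and $w(k)$, also assumed in [14], is not needed.

The monotonicity condition of [14] asks for symmetric matrices $W_1,\dots,W_N$ such that

$$(x-y)^TW_i(x-y)\le (x-y)^TH_{i,x}^T[f_i(x)-f_i(y)],\qquad x,y\in\Theta,\quad 1\le i\le N.\tag{2}$$

We put $\mathcal W=\operatorname{diag}\{W_1,\dots,W_N\}$ and

$$\lambda(k)=\lambda_{\min}[\widehat{\mathcal L}(k)\otimes I_n+\mathcal W].$$

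## 3. Case of fixed graph

When the graph is fixed, $\lambda(k)$ is a constant $\lambda$, and the **CPE** condition is $\lambda>0$.

**Theorem 3.1.** *Let the graph be fixed. Suppose that Assumptions 1, 2, 3 and 5 and condition (2) hold, and that $\lambda>0$.*

*(i) Under Assumption 4,*

$$\lim_{m\to\infty}\mathbb E\Big[\sup_{k\ge m}\|e(k)\|^2\Big]=0.\tag{3}$$

*In particular, every $x_i(k)$ converges to $\theta$ in mean square and almost surely.*

*(ii) Under Assumption 4′, every $x_i(k)$ converges to $\theta$ almost surely, and also in mean square if $\Theta$ is bounded.*

Part (i) contains the theorem proved in [14]. The next example shows that a random bound in Assumption 4′ is not enough for mean square convergence when $\Theta$ is unbounded.

**Example 1.** Take $N=n=2$, $\Theta=\mathbb R^2$ and $a_{12}=a_{21}=1$, and let $f_i(x)$ be the $i$-th coordinate of $x$. Condition (2) and $\lambda>0$ hold with $W_1=\operatorname{diag}\{1,0\}$ and $W_2=\operatorname{diag}\{0,1\}$. Let $Z$ be symmetric with $\mathbb EZ^2<\infty=\mathbb EZ^4$, and let $\varepsilon_k$ be independent fair signs, independent of $Z$. Set $w=0$, $v_2=0$, $v_1(0)=Z$ and $v_1(k)=\varepsilon_kZ^2$ for $k\ge1$. Assumptions 3 and 4′ hold for the natural filtration. Averaging over $\varepsilon_k$ gives $\mathbb E\|e(k+1)\|^2\ge c^2(k)\mathbb EZ^4=\infty$ for every $k\ge1$.

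## 4. Case of time-varying graphs

The jointly combined persistence of excitation (**JCPE**) condition of [14] is

$$\sum_{k=0}^\infty c(k)\lambda(k)=\infty,\tag{4}$$

where $\lambda(k)$ may be negative. According to [14, Theorem 4.1], conditions (2) and (4) imply mean square convergence. This is not the case.

**Theorem 4.1.** *There is an instance of (1), with compact $\Theta$ and bounded noises, that satisfies all the hypotheses of [14, Theorem 4.1] and has $\|x_1(k)-\theta\|\ge1$ surely along an infinite deterministic sequence of times.*

**Remark 2.** The proof in [14] applies its Lemma 5.3 to a sequence $2c(k)\lambda(k)-O(c^2(k))$. That lemma requires the sequence to be nonnegative, which (4) does not ensure. Our counterexample has a negative definite $W_1$ and a non-monotone gain, both of which [14] allows.

**Theorem 4.2.** *Suppose that Assumptions 1–5 and conditions (2) and (4) hold.*

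*(i) If $\inf_{0\le m\le l}\sum_{k=m}^{l}c(k)\lambda(k)>-\infty$, then (3) holds.*

*(ii) If $\mathcal W$ is positive semi-definite, then every $x_i(k)$ converges to $\theta$ in mean square.*

**Remark 3.** Part (i) applies, for example, when $\lambda(k)\ge0$ for all large $k$. Part (ii) places no further restriction on the negative terms in (4). The auxiliary matrices in Remark 8 and Section 6 of [14] are positive semi-definite.

## 5. Proofs of Theorem 3.1 and Theorem 4.2

We need one lemma.

**Lemma 5.1.** *For $k\ge m$, let $y(k)$, $g(k)$ and $\eta(k)$ be square integrable random vectors. Suppose that $y(k)$ and $g(k)$ are $\mathcal F(k-1)$-measurable, that $\mathbb E[\eta(k)\mid\mathcal F(k-1)]=0$, and that*

$$\|g(k)\|\le\|y(k)\|,\qquad \|y(k+1)\|\le\|g(k)+\eta(k)\|.$$

*Then*

$$\mathbb E\Big[\sup_{k\ge m}\|y(k)\|^2\Big]\le2\,\mathbb E\|y(m)\|^2+6\sum_{k\ge m}\mathbb E\|\eta(k)\|^2.$$

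**Proof.** Fix $\delta>0$ and set

$$V_k=\|y(k)\|^2,\qquad S_k=\max\{\delta,V_m,\dots,V_k\},\qquad U_k=S_k+V_k^2/S_k.$$

Write $g=g(k)$, $\eta=\eta(k)$, $a=\|g\|^2+2g^T\eta$ and $b=\|\eta\|^2$, so that $0\le V_{k+1}\le a+b$. On $s\ge S_k$, the function $s+V_{k+1}^2/s$ is smallest at $s=\max\{S_k,V_{k+1}\}=S_{k+1}$. Comparing with $s=S_k+b$ gives

$$U_{k+1}\le S_k+b+\frac{(a+b)^2}{S_k+b}\le S_k+\frac{a^2}{S_k}+2b\le U_k+\frac{4\|g\|^2}{S_k}\,g^T\eta+6b.$$

The second step is the Cauchy–Schwarz inequality $(a+b)^2\le(a^2/S_k+b)(S_k+b)$. The third expands $a^2$ and uses $\|g\|^4\le V_k^2$ and $(g^T\eta)^2\le S_kb$.

The factor $\|g\|^2/S_k$ is $\mathcal F(k-1)$-measurable and at most $1$, so the cross term has mean zero. Take expectations and sum over $k$. Since $S_l\le U_l$ and $U_m\le\delta+2V_m$,

$$\mathbb ES_l\le\delta+2\,\mathbb EV_m+6\sum_{k\ge m}\mathbb E\|\eta(k)\|^2,\qquad l\ge m.$$

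Let $l\to\infty$ and then $\delta\to0$. □

We next record the standard one-step estimates for (1), under Assumptions 1–4 and condition (2). Put $g(k)=e(k)-c(k)d(k)$, where

$$d_i(k)=\sum_ja_{ij}(k)\big(e_i(k)-e_j(k)\big)+H_{i,x_i(k)}^T\big[f_i(x_i(k))-f_i(\theta)\big],$$

and put

$$\eta_i(k)=c(k)\Big[\sum_ja_{ij}(k)w_{ji}(k)+H^T_{i,x_i(k)}v_i(k)\Big].$$

Then $x_i(k+1)=\mathcal P_\Theta[\theta+g_i(k)+\eta_i(k)]$. Since $\mathcal P_\Theta$ is nonexpansive and fixes $\theta$,

$$\|e_i(k+1)\|\le\|g_i(k)+\eta_i(k)\|.\tag{5}$$

By Assumptions 2–4, $\mathbb E[\eta(k)\mid\mathcal F(k-1)]=0$, and there are constants $\beta$ and $\sigma$ with $\|d(k)\|\le\beta\|e(k)\|$ and $\mathbb E\|\eta(k)\|^2\le\sigma^2c^2(k)$. Condition (2) with $y=\theta$ gives

$$e^T(k)d(k)\ge e^T(k)[\widehat{\mathcal L}(k)\otimes I_n+\mathcal W]e(k)\ge\lambda(k)\|e(k)\|^2.$$

Therefore

$$\|g(k)\|^2\le\big[1-2c(k)\lambda(k)+\beta^2c^2(k)\big]\|e(k)\|^2.\tag{6}$$

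By (5), (6) and induction, $u(k)=\mathbb E\|e(k)\|^2$ is finite and

$$u(k+1)\le\big[1-2c(k)\lambda(k)+\beta^2c^2(k)\big]u(k)+\sigma^2c^2(k).\tag{7}$$

**Proof of Theorem 3.1.** (i) Choose $k_0$ such that $\beta^2c(k)\le\lambda$ for $k\ge k_0$. For these $k$, the bracket in (6) and (7) is at most $1-\lambda c(k)$. Summing (7) gives $\sum_kc(k)u(k)<\infty$. As $\sum_kc(k)=\infty$, we have $\liminf_k u(k)=0$.

By (5) and (6), Lemma 5.1 applies to $y=e$ for every $m\ge k_0$:

$$\mathbb E\Big[\sup_{k\ge m}\|e(k)\|^2\Big]\le2u(m)+6\sigma^2\sum_{k\ge m}c^2(k).\tag{8}$$

The left side is nonincreasing in $m$ and the right side has lower limit zero, which proves (3). The left side dominates both $\mathbb E\|e(m)\|^2$ and $\mathbb E[\limsup_k\|e(k)\|^2]$, so both kinds of convergence follow.

(ii) For an integer $M$, replace $v(k)$ and $w(k)$ by zero on the event $\{\mathbb E[\|v(k)\|^2+\|w(k)\|^2\mid\mathcal F(k-1)]>M\}$. The new noises satisfy Assumptions 3 and 4, so the new estimates converge almost surely by (i). They equal the original estimates wherever the supremum in Assumption 4′ is at most $M$. Letting $M\to\infty$ gives almost sure convergence. For bounded $\Theta$, mean square convergence follows by dominated convergence. □

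**Remark 4.** Up to its constants, Lemma 5.1 could be deduced from Davis' martingale inequality (see [3]), so we claim no novelty for the bound itself. The simplification lies in its direct proof and in using (8) in place of the two separate convergence arguments of [14].

**Proof of Theorem 4.2.** We first show that $\liminf_ku(k)=0$. Otherwise $u(k)\ge\delta>0$ for all large $k$, and for these $k$ the estimate (7) gives

$$u(k+1)\le u(k)\exp\{-2c(k)\lambda(k)+(\beta^2+\sigma^2/\delta)c^2(k)\}.$$

Then (4) forces $u(k)\to0$, a contradiction.

(i) Let $\gamma_k=\exp\{-2c(k)\lambda(k)+\beta^2c^2(k)\}$ and $\rho_k=\sup_{l\ge k}\prod_{j=k}^{l-1}\gamma_j$, the empty product being $1$. By hypothesis, $1\le\rho_k\le B$ for a constant $B$. Also $\gamma_k\rho_{k+1}\le\rho_k$. Hence Lemma 5.1 applies to $\sqrt{\rho_k}\,e(k)$, $\sqrt{\rho_{k+1}}\,g(k)$ and $\sqrt{\rho_{k+1}}\,\eta(k)$. It gives (8) with the right side multiplied by $B$, and (3) follows as before.

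(ii) We use the classical fact that averaging does not increase a maximum over the agents (cf. [13]). Since $W_i$ is positive semi-definite, condition (2) and the inequality $2e_i^Te_j\le\|e_i\|^2+\|e_j\|^2$ give, with the time argument omitted,

$$2e_i^Td_i\ge\sum_ja_{ij}(\|e_i\|^2-\|e_j\|^2).$$

Consequently,

$$\|g_i\|^2\le\Big(1-c\sum_ja_{ij}\Big)\|e_i\|^2+c\sum_ja_{ij}\|e_j\|^2+\beta^2c^2\|e\|^2.$$

For large $k$, the first two terms form a convex combination. Let $r(k)=\max_i\mathbb E\|e_i(k)\|^2$, so that $r(k)\le u(k)\le Nr(k)$. By (5), for large $k$,

$$r(k+1)\le[1+N\beta^2c^2(k)]\,r(k)+\sigma^2c^2(k).$$

With $C=\prod_k[1+N\beta^2c^2(k)]<\infty$, it follows for large $m$ that

$$\sup_{k\ge m}u(k)\le NC\Big[u(m)+\sigma^2\sum_{k\ge m}c^2(k)\Big].$$

The right side has lower limit zero, so $u(k)\to0$. □

## 6. A counterexample

Absil and Kurdyka [1] showed that a local minimum of a smooth function can be unstable for its gradient flow. We use the same phenomenon: a small noise moves one agent onto a line along which its own innovation carries it far from $\theta$.

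**Proof of Theorem 4.1.** Take $N=3$, $n=2$, $\Theta=[-1,1]^2$, $\theta=0$ and $x_i(0)=0$. Write points of $\Theta$ as $(s,t)$.

*The measurements.* Let $J_j=[\frac12 4^{-j},\frac32 4^{-j}]$ for $j\ge1$, let $K=\bigcup_jJ_j$, and define

$$h(t)=\int_0^{|t|}\operatorname{dist}(r,K)\,dr.$$

The function $h$ is $C^1$, with $|h'|\le1$ and $0\le h\le\frac12$ on $[-1,1]$. When $|t|\in J_j$, we have $h'(t)=0$ and $h(t)=h_j:=h(4^{-j})$. Moreover $h_j>0$, because the gaps of $K$ accumulate at $0$. Set

$$f_1=\tfrac15(2-s)h(t),\qquad f_2=s,\qquad f_3=t,$$

$$W_1=-\tfrac12I_2,\qquad W_2=\operatorname{diag}\{1,0\},\qquad W_3=\operatorname{diag}\{0,1\}.$$

On $\Theta$ we have $\|\nabla f_1\|^2\le(\frac14+9)/25<\frac12$. Thus (2) holds for $i=1$, and it is an equality for $i=2,3$.

*The graphs.* For the empty graph, $\lambda(k)=-\frac12$. For the complete graph with all weights $2$, $\lambda(k)$ is a constant $\mu>0$. Indeed, in the first coordinate the quadratic form of $\widehat{\mathcal L}\otimes I_2+\mathcal W$ is

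$$\big(\tfrac32s_1^2-4s_1s_2+3s_2^2\big)+2(s_1-s_3)^2+2(s_2-s_3)^2,$$

which is positive definite. The second coordinate is the same with agents $2$ and $3$ exchanged.

*The schedule.* We construct deterministic times $0=p_1<q_1<p_2<q_2<\cdots$. The graph is complete for $p_j\le k\le q_j$ and empty for $q_j<k<p_{j+1}$. The gain is $c(k)=1/(k+1)$, except that $c(q_j)=4^{-j}$. All noises vanish, except that $w_{21}(q_j)=(0,\varepsilon_j/2)^T$ with independent fair signs $\varepsilon_j$. Put $T_j=50/h_j^2>1$.

Suppose that $p_j$ has been chosen. We have $\|e(p_j)\|^2\le6$. While the graph stays complete and there is no noise, (5) and (6) show that $e(k)\to0$ uniformly in the outcome. We can therefore choose $q_j>p_j$ so large that, surely,

$$\|g(q_j)\|\le(1+\beta)\|e(q_j)\|\le\tfrac12 4^{-j}\qquad\text{and}\qquad\sum_{k\le q_j}c(k)\lambda(k)\ge j+T_j.\tag{9}$$

Then let $p_{j+1}$ be the first index with $\sum_{q_j<k<p_{j+1}}c(k)\ge T_j$. This sum is at most $T_j+1\le2T_j$.

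*The hypotheses.* The $j$-th empty phase lowers the partial sums in (4) by at most $T_j$, and the complete phases raise them. By (9), they are at least $j$ from time $q_j$ on, so (4) holds. The gains have a divergent sum and a convergent sum of squares. The noises are bounded martingale differences, and $v=0$ is independent of $w$. The measurements are scalar and the Laplacians are bounded. Thus all the hypotheses of [14, Theorem 4.1] hold.

*The divergence.* Since $\eta_1(q_j)=(0,\varepsilon_j4^{-j})^T$, the bound (9) gives $x_1(q_j+1)=(s,t)$ with $|t|\in J_j$. On this horizontal line, $\nabla f_1=(-h_j/5,0)^T$. During the empty phase, algorithm (1) therefore keeps $t$ fixed and replaces $s$ by

$$\min\{1,\ s+c(k)(2-s)h_j^2/25\}\ \ge\ \min\{1,\ s+c(k)h_j^2/25\}.$$

As $T_jh_j^2/25=2$ and $s\ge-1$, we have $s=1$ at time $p_{j+1}$. Hence $\|x_1(p_{j+1})-\theta\|\ge1$ for every $j$. □

## 7. Conclusions

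For noises with bounded second moments, the fixed-graph theorem of Wang and Guo follows from the standard one-step estimate and the Lyapunov function $S+V^2/S$. The same argument gives the stronger conclusion (3). For time-varying graphs, the **JCPE** and monotonicity conditions do not suffice. Under Assumptions 1–5, mean square convergence is restored by a positive semi-definite auxiliary matrix, or by a common lower bound on the excitation sums over intervals. In the second case the convergence is also almost sure. We have not determined whether this is so in the first.

## References

[1] P.-A. Absil, K. Kurdyka, On the stable equilibrium points of gradient systems, Syst. Control Lett. 55 (7) (2006) 573–577.

[2] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme, A trajectorial interpretation of Doob's martingale inequalities, Ann. Appl. Probab. 23 (4) (2013) 1494–1505.

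[3] M. Beiglböck, P. Siorpaes, Pathwise versions of the Burkholder–Davis–Gundy inequality, Bernoulli 21 (1) (2015) 360–373.

[4] D.L. Burkholder, The best constant in the Davis inequality for the expectation of the martingale square function, Trans. Am. Math. Soc. 354 (2002) 91–105.

[5] E.G. Gladyshev, On stochastic approximation, Theory Probab. Appl. 10 (2) (1965) 275–278.

[6] S. Kar, J.M.F. Moura, K. Ramanan, Distributed parameter estimation in sensor networks: nonlinear observation models and imperfect communication, IEEE Trans. Inf. Theory 58 (6) (2012) 3575–3605.

[7] M. Meng, X. Li, Distributed nonlinear estimation over unbalanced directed networks, IEEE Trans. Signal Process. 68 (2020) 6212–6223.

[8] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (4) (2009) 1574–1609.

[9] M. Neri, N. Pischke, T. Powell, An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation, arXiv:2504.12922.

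[10] B.T. Polyak, Introduction to Optimization, Optimization Software Inc., New York, 1987.

[11] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[12] A.K. Sahu, S. Kar, J.M.F. Moura, H.V. Poor, Distributed constrained recursive nonlinear least-squares estimation: algorithms and asymptotics, IEEE Trans. Signal Inf. Process. Netw. 2 (4) (2016) 426–441.

[13] J.N. Tsitsiklis, D.P. Bertsekas, M. Athans, Distributed asynchronous deterministic and stochastic gradient optimization algorithms, IEEE Trans. Autom. Control 31 (9) (1986) 803–812.

[14] J. Wang, B.-Z. Guo, A new approach to decentralized constrained nonlinear estimation over noisy communication links, J. Math. Anal. Appl. 530 (2024) 127633.

[15] J. Wang, T. Li, X. Zhang, Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays, IEEE Trans. Inf. Theory 67 (6) (2021) 4035–4059.
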